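# Procurement Auctions for Facility Location: Beating VCG, and Perfect Consistency with Robustness 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the strategic uncapacitated facility location problem, a buyer procures facilities from owners with private opening costs and bears both the payments and the users' connection costs. Balkanski, DeFilippis, Gkatzelis, and Tan showed that the VCG auction has frugality ratio exactly $3$, and asked whether any truthful auction does better. Using predictions of the opening costs, they obtained consistency $1+\epsilon$ with robustness $\max\{5,3+2/\epsilon\}$.

We first give a deterministic truthful auction with frugality ratio at most $5/3$ that uses no predictions, and prove that no truthful auction, even a randomized one, has ratio below $1.36$. We then give a deterministic truthful auction that is $1$-consistent and $2$-robust. Optimal consistency is therefore compatible with a worst-case guarantee better than that of VCG. Finally, we extend this auction to approximately correct predictions.

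## 1 Introduction

A company that rents sites from which to serve its customers has to weigh rent against travel distance. It can measure the distances, but only the owner of a site knows what it costs to provide it. A truthful auction elicits these costs by paying each winner the highest bid at which it would still have won. Such payments can far exceed the costs, so an auction that chooses a cheap solution may still be expensive for the buyer. The *frugality ratio* measures this effect. It compares the buyer's total cost with the cost of the best solution that is disjoint from the optimal one.

To our knowledge, the best bounds for this problem are those of Balkanski, DeFilippis, Gkatzelis, and Tan [5]. They determined the frugality ratio of VCG and designed auctions that receive a prediction of each opening cost. Such an auction is judged by its ratio under correct predictions (*consistency*) and under arbitrary predictions (*robustness*). Their robustness bound is always at least $5$, and it diverges as the consistency approaches $1$. They left open whether VCG is optimal without predictions, and which combinations of consistency and robustness are possible.

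### 1.1 Our Results

Our first result is that VCG is not optimal. The best frugality ratio of a truthful auction lies between $1.36$ and $5/3$ (Theorem 3.8).

Our second and main result is a truthful auction that is $1$-consistent and $2$-robust (Theorem 4.1). No smaller consistency is possible.

Our third result concerns predictions with multiplicative error $\eta$. For a chosen tolerance $\lambda\ge1$, we obtain ratio $2\lambda\eta-1$ when $\eta\le\lambda$, and $2\lambda^2$ always (Theorem 5.1).

| | Balkanski et al. [5] | This paper |
|---|---|---|
| Frugality without predictions | $3$ | $5/3$ |
| Lower bound | $3$, for VCG only | $1.36$, for all truthful auctions |
| (Consistency, robustness) | $(1+\epsilon,\ \max\{5,3+2/\epsilon\})$ | $(1,2)$ |
| Error $\eta\le\lambda$ | $\eta(1+\lambda)+2\epsilon$ | $2\lambda\eta-1$ |
| Error $\eta>\lambda$ | $\max\{2\lambda^4+3\lambda^2,\ 3+2/\epsilon\}$ | $2\lambda^2$ |

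The auctions of [5] minimize a rescaled social cost. Ours keep two disjoint solutions and let each user offer money to its nearest facility in each of them. The offers depend on which facilities are open, and the outcome is a fixed point of this dependence. All three auctions are deterministic. As in [5], they solve an NP-hard optimization problem exactly (see Appendix A).

### 1.2 Related Work

Archer and Tardos [3] introduced facility location with private opening costs. Talwar [15] bounded the frugality ratio of VCG by $4$, and Balkanski et al. [5] sharpened this to $3$.

Frugality was first studied for path auctions [4, 8]. Our first step, keeping a cheapest pair of disjoint solutions, is taken from the path auction of Karlin, Kempe, and Tamir [10]. Chen, Elkind, Gravin, and Petrov [6] made such pruning part of a general scheme and identified the properties that keep it truthful; see also [11]. Our greedy matching is the clustering step of LP rounding for facility location [14, 7], applied to the average of two solutions. The fixed-point argument follows Tarski [16], with the two-sided order used in stable matching [1, 9]. The lower bound uses Myerson's virtual costs [13], which Elkind, Sahai, and Steiglitz [8] applied to path auctions.

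Learning-augmented mechanism design was initiated by Agrawal et al. [2] and by Xu and Lu [17], whose results include frugal path auctions. Lu, Wan, and Zhang [12] achieved perfect consistency with constant robustness for revenue maximization, by different methods. From [5] we borrow the idea of penalizing bids that exceed their predictions. Tolerance parameters for the prediction error appear in both [5] and [12].

## 2 Preliminaries

An instance consists of a finite nonempty set $U$ of users and a finite set $L$ of at least two facilities, in a metric space with distance $d$. Facility $\ell$ has opening cost $o_\ell\ge0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and for a real number $t$ we write $t^+=\max\{t,0\}$. The cost of $S\subseteq L$ is
$$c(S)=o(S)+d(U,S),\qquad d(U,S)=\sum_{u\in U}d(u,S),\qquad d(u,S)=\min_{\ell\in S}d(u,\ell),$$
with $c(\emptyset)=\infty$. Let $\mathrm{OPT}$ be a minimizer of $c$. Our results hold for any choice of minimizer.

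**Strategic UFL.** Distances are public and opening costs are private. An auction receives bids $b_\ell\ge0$, opens a set $W$, and pays $p_\ell$ to each $\ell\in W$. A winner has utility $p_\ell-o_\ell$, and a loser has utility $0$. The auction is *truthful* if bidding $o_\ell$ is a dominant strategy and yields nonnegative utility. For randomized auctions we require this only in expectation, and we assume that the outcome is measurable in the bids.

A deterministic allocation rule is *monotone* if a winner that lowers its bid remains a winner.

**Lemma 2.1 (Myerson [13]; see also [3]).** *A monotone rule with finite thresholds is truthful if each winner is paid its threshold, the supremum of its winning bids. Conversely, consider a truthful, possibly randomized auction and fix all bids but one. If the remaining facility wins with probability $x(b)$ when it bids $b$, then its expected payment is at least $b\,x(b)+\int_b^{b'}x(t)\,dt$ for every $b'\ge b$.*

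**Frugality.** The *frugal solution* $F$ minimizes $c$ over the subsets of $L\setminus\mathrm{OPT}$. The *total cost* of an auction is $p(W)+d(U,W)$ under truthful bids. The frugality ratio is the least $\rho$ such that the total cost is at most $\rho\,c(F)$ on every instance with $c(F)<\infty$.

**Learning-Augmented Framework.** The auction may also receive predictions $\hat o_\ell\ge0$. Its *consistency* is its frugality ratio over instances with $\hat o=o$. Its *robustness* is its frugality ratio over all instances and predictions. Both are at least $1$, because the total cost is at least $c(\mathrm{OPT})$, and $c(F)=c(\mathrm{OPT})$ when $L$ consists of two identical facilities of positive cost.

## 3 Frugality Bounds Beyond the Vickrey–Clarke–Groves Auction

We begin with a reduction and a selection procedure that all our auctions share. We then prove the upper and lower bounds without predictions.

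### 3.1 Reduction to a covering problem

**Pruning.** Choose an ordered pair $(A,B)$ of disjoint nonempty subsets of $L$ that minimizes
$$b(A)+d(U,A)+b(B)+d(U,B).$$
Break ties by a fixed order on the pairs. Only facilities in $V=A\cup B$ can win.

**The graph.** View each user $u$ as an edge whose *endpoints* are its nearest facility in $A$ and its nearest facility in $B$. Let $U_v$ be the set of users with endpoint $v$, and define
$$m_u=\max\{d(u,A),d(u,B)\},\qquad M=\sum_{u\in U}m_u,\qquad N_v=\sum_{u\in U_v}\bigl(m_u-d(u,v)\bigr).$$
For $I\subseteq V$, let $m[I]$ be the sum of $m_u$ over the users with both endpoints in $I$.

Scan the users in nondecreasing order of $m_u$, and match the two endpoints of a user if both are still unmatched. The *mate* of a matched facility $v$ is denoted $v^*$. A set $S\subseteq V$ is *admissible* if it contains at least one facility of every matched pair. Admissible sets are nonempty. Ties are broken by fixed rules, so all these objects depend on the bids only through $(A,B)$.

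Finally, the *net bid* of $v\in V$ is $z_v=(b_v-N_v)^+$.

**Lemma 3.1.** *If $S$ is admissible, then $d(U,S)+N(S)\le M+2m[V\setminus S]$.*

*Proof.* A user $u$ contributes to the left side its distance $d(u,S)$, plus $m_u-d(u,v)$ for each endpoint $v\in S$. The latter term is zero for the farther endpoint. Hence $u$ contributes at most $m_u$ if it has an endpoint in $S$.

Suppose it has none. By the greedy construction, some endpoint $v$ of $u$ was matched through a user $u'$ with $m_{u'}\le m_u$. Then $v^*\in S$, and
$$d(u,S)\le d(u,v)+d(v,u')+d(u',v^*)\le3m_u.\qquad\square$$

The next lemma supplies all the lower bounds on $c(F)$ that we need.

**Lemma 3.2.** *Under truthful bids, every $I\subseteq V$ with admissible complement satisfies*
$$M+z(I)-2m[I]\le c(F).$$
*In particular, $M+z(A)\le c(F)$ and $M+z(B)\le c(F)$. Moreover, $o(V)\le2c(F)$.*

*Proof.* The pair $(\mathrm{OPT},F)$ is a candidate in the pruning step, so
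$$o(V)-N(V)+2M=c(A)+c(B)\le c(\mathrm{OPT})+c(F).\tag{1}$$
Since $o(V)\le c(A)+c(B)$, this proves the last claim.

Let $J=\{v\in I:o_v>N_v\}$ and $S=V\setminus J$. The set $S$ is admissible, so Lemma 3.1 gives
$$c(\mathrm{OPT})\le c(S)\le o(S)-N(S)+M+2m[J].$$
Substituting into (1) yields $c(F)\ge M+o(J)-N(J)-2m[J]$. Now use $o(J)-N(J)=z(I)$ and $m[J]\le m[I]$. The two special cases follow because $A$ and $B$ are admissible and $m[A]=m[B]=0$. $\square$

A *selection rule* is a monotone map from net bids $z\in\mathbb R_{\ge0}^V$ to admissible sets $W=W(z)$. It may depend on $(A,B)$, the distances, and the predictions. We write $I=V\setminus W$ for the losers. For $v\in W$, let $\theta_v$ be the supremum of the net bids with which $v$ is selected, when the other net bids are fixed. These thresholds will always be finite. The *reduced cost* of the rule is
$$C(z)=M+\theta(W)+2m[I].$$

**Lemma 3.3.** *Pruning, followed by a selection rule and threshold payments, is a truthful auction with total cost at most $C(z)$. This remains true if each $z_v$ is any nondecreasing function of $b_v$ that is at least $(b_v-N_v)^+$.*

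*Proof.* Suppose a facility $v\in V$ lowers its bid. The pruning objective falls by the same amount for every pair that contains $v$, and is unchanged for the other pairs. The same pair $(A,B)$ is therefore chosen. Since the selection rule is monotone, so is the whole auction, and Lemma 2.1 gives truthfulness.

Now suppose a winner $v$ also wins with a bid $b'\ge b_v$. By the preceding argument, the pair is the same for both bids. Hence $b'-N_v\le\theta_v$, and so $p_v\le N_v+\theta_v$. Lemma 3.1 gives
$$p(W)+d(U,W)\le\theta(W)+N(W)+d(U,W)\le C(z).\qquad\square$$

### 3.2 Selecting the winners by a fixed point

Each facility $v$ will receive offers from its users. Its *shortfall* $e_v\in\mathbb R$ measures how much more it needs in order to open. A facility with negative shortfall opens. If both facilities of a matched pair have positive shortfall, they compete in a second-price auction on their shortfalls.

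Ties matter for exact consistency, so we specify them. Fix an admissible *default set* $T$. In each matched pair, fix one member of $T$ as the *leader*. For $x\in\mathbb R$ and $s\ge0$, write $x\lhd_v s$ if one of the following holds:

- $x<s$;
- $x=s$ and $v$ is a leader;
- $x=s=0$ and $v\in T$.

This relation is preserved when $x$ decreases or $s$ increases. Define the *bonus* $s_v=(e_{v^*})^+$ if $v$ is matched, and $s_v=0$ otherwise. Let
$$\mathrm{Win}(e)=\{v\in V:e_v\lhd_v s_v\}.$$

**Lemma 3.4.** *The set $W=\mathrm{Win}(e)$ is admissible, and $s(W)\le e(V\setminus W)$.*

*Proof.* If a leader $v$ loses, then $e_v>(e_{v^*})^+$. Thus $e_{v^*}<s_{v^*}$, and its mate wins. This proves admissibility.

Every loser $v$ has $e_v\ge s_v\ge0$. It therefore suffices to show that the mate of a winner $v$ with $s_v>0$ is a loser. If both won, we would have $0<e_{v^*}\le e_v^+$ and $e_v\le e_{v^*}$, so $e_v=e_{v^*}>0$. Only the leader wins such a tie, a contradiction. $\square$

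The shortfalls will depend on the set of winners. To resolve this circularity, order the subsets of $V$ and the net bid vectors by
$$\begin{aligned}X\preceq X'&\iff X\cap A\subseteq X'\cap A\ \text{ and }\ X\cap B\supseteq X'\cap B,\\ z\preceq z'&\iff z_v\ge z'_v\text{ for all }v\in A\ \text{ and }\ z_v\le z'_v\text{ for all }v\in B.\end{aligned}$$
A *state* is a subset of $V$ in this section. In Section 4 it is a pair of subsets, ordered componentwise. In both cases the states form a lattice, with join $\vee$, in which a strictly increasing chain has at most $2|V|$ steps.

Call a function of the state and the net bids *favorable to $v$* if it is nondecreasing in these orders when $v\in A$, and nonincreasing when $v\in B$. For a component $X$ of the state, $\mathbf 1[v\in X]$ and $-z_v$ are favorable to $v$. So are $\mathbf 1[f\notin X]$ and $z_f$, for any $f$ on the side opposite to $v$.

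Mates are on opposite sides. Hence, if $-e_v$ is favorable to $v$ for every $v$, then so is $s_v$, and $\mathrm{Win}(e)$ is order-preserving.

Given an update map $\Gamma(X,z)$ and an initial state $X_0$ that does not depend on $z$, the procedure **Settle** starts at $X_0$ and runs two phases of $2|V|+1$ steps each. Each step of the first phase is $X\gets X\vee\Gamma(X,z)$. Each step of the second is $X\gets\Gamma(X,z)$. Denote the result by $X(z)$.

**Lemma 3.5.** *Suppose $\Gamma$ is order-preserving in both arguments. Then $\Gamma(X(z),z)=X(z)$. Moreover, every function favorable to $v$, evaluated at $(X(z),z)$, is nonincreasing in $z_v$.*

*Proof.* The states of the first phase increase, so they stabilize at some $X$ with $\Gamma(X,z)\preceq X$. Since $\Gamma$ preserves order, the states of the second phase then decrease, and they stabilize at a fixed point.

Every step preserves order, so $z\mapsto X(z)$ does too. Raising $z_v$ therefore moves both $z$ and $X(z)$ weakly down if $v\in A$, and weakly up if $v\in B$. This gives the second claim. $\square$

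### 3.3 Analysis of PairedOffers

In our first auction, user $u$ offers $\frac23m_u$ to its endpoint in $A$. If that endpoint is closed, it also offers $\frac43m_u$ to its endpoint in $B$.

> **Auction 1: PairedOffers**
>
> 1. Prune to $(A,B)$, compute the matching and the net bids $z$, and set $T=A$.
> 2. For a state $W$ and a user $u$ with endpoints $v\in A$ and $f\in B$, let $x_{uv}=\frac23m_u$ and $x_{uf}=\frac43m_u\mathbf 1[v\notin W]$.
> 3. For each $v\in V$, let $P_v=\sum_{u\in U_v}x_{uv}$ and $e_v=z_v-P_v$. Define $\Gamma(W,z)=\mathrm{Win}(e)$.
> 4. Run Settle from $T$. Open the resulting set and make threshold payments.

**Lemma 3.6.** *PairedOffers is truthful and has frugality ratio at most $5/3$.*

*Proof.* Both $P_v$ and $-e_v$ are favorable to $v$, so $\Gamma$ is order-preserving. By Lemma 3.5, the output $W$ is a fixed point and $\mathbf 1[v\in W]$ is nonincreasing in $z_v$. By Lemma 3.4, $W$ is admissible. We thus have a selection rule.

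If a winner $v$ raises its net bid, then $P_v$ and $s_v$ do not increase, again by Lemma 3.5. Winning requires $z_v\le P_v+s_v$, so $\theta_v\le P_v+s_v$. Lemma 3.3 now gives truthfulness, and Lemma 3.4 gives
$$\theta(W)\le P(W)+e(I)=z(I)+P(W)-P(I).$$
The contribution of a user $u$ to $P(W)-P(I)$ is

- $\frac23m_u$ if its endpoint in $A$ is open;
- $\frac43m_u-\frac23m_u=\frac23m_u$ if only its endpoint in $B$ is open;
- $-2m_u$ if neither endpoint is open.

Hence $P(W)-P(I)=\frac23M-\frac83m[I]$. Using $z(I)\le z(A)+z(B)$, we obtain
$$\begin{aligned}C(z)&\le\tfrac53M+z(I)-\tfrac23m[I]\\&\le\tfrac13\bigl(M+z(I)-2m[I]\bigr)+\tfrac23\bigl(M+z(A)\bigr)+\tfrac23\bigl(M+z(B)\bigr).\end{aligned}$$
By Lemma 3.2, each of the three expressions in parentheses is at most $c(F)$. Lemma 3.3 completes the proof. $\square$

### 3.4 A lower bound for all truthful auctions

**Lemma 3.7.** *Every truthful auction, deterministic or randomized, has frugality ratio at least*
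$$\rho_0=\frac{5/2-\ln2}{5/2-\ln2-(\ln2)^2}>1.36.$$

*Proof.* We construct random instances and compare the expected total cost with $\mathbb E[c(F)]$.

**The instances.** There are $k$ *row* facilities, $k$ *column* facilities, and one user for each row–column pair. Join each user to its row and its column by edges of length $1$, and take the shortest-path metric. A user is at distance $3$ from every other facility. A nonempty set that contains fractions $\alpha$ of the rows and $\beta$ of the columns thus has connection cost
$$k^2\bigl(1+2(1-\alpha)(1-\beta)\bigr).\tag{2}$$

For $t\in[0,\frac14]$, let $\varphi(t)=H(t)=\gamma(t)=0$. For $t\in[\frac14,1]$, let
$$\varphi(t)=2-\frac1{2t},\qquad H(t)=\int_0^t\varphi=2t-\frac12-\frac12\ln(4t),\qquad\gamma(t)=\frac{H(t)}t.$$
The functions $\varphi$ and $\gamma$ are nondecreasing and Lipschitz. Put
$$Y=\gamma(1)=\tfrac32-\ln2=0.80685\ldots,\qquad G=\int_0^1\gamma=Y-(\ln2)^2.$$
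Then $\rho_0=(1+Y)/(1+G)$, and $G>0.326>Y^2/2$.

Each facility $\ell$ independently draws $\xi_\ell$ uniformly from $[0,1]$. Its opening cost is $\kappa(\xi_\ell)$, where $\kappa(t)=1+k\gamma(t)$.

Let $\mathcal E$ be the event that, among the rows and also among the columns, the $i$-th smallest draw is within $k^{-1/3}$ of $i/k$ for every $i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr[\mathcal E]=1-o(1)$ as $k\to\infty$.

**The cost of the auction.** Fix all costs except that of $\ell$, and let $x(b)$ be the probability that $\ell$ wins with bid $b$. By Lemma 2.1, its expected payment is at least
$$\int_0^1\Bigl(\kappa(\xi)\,x(\kappa(\xi))+\int_\xi^1x(\kappa(t))\,\kappa'(t)\,dt\Bigr)d\xi=\int_0^1\bigl(\kappa(t)+t\kappa'(t)\bigr)\,x(\kappa(t))\,dt.$$
Since $\kappa(t)+t\kappa'(t)=1+k\varphi(t)$, the expected total cost is at least
$$\mathbb E\Bigl[k\sum_{\ell\in W}\varphi(\xi_\ell)+d(U,W)\Bigr].$$
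Suppose $\mathcal E$ holds and $W$ contains fractions $\alpha$ of the rows and $\beta$ of the columns. Since $\varphi$ is nondecreasing and Lipschitz, the expression in brackets is at least
$$k^2\bigl(1+H(\alpha)+H(\beta)+2(1-\alpha)(1-\beta)-o(1)\bigr),$$
uniformly in $W$. To minimize this we may assume $\alpha,\beta\ge\frac14$, since $H$ vanishes on $[0,\frac14]$. In that range,
$$H(\alpha)+H(\beta)+2(1-\alpha)(1-\beta)=Y+\tfrac12\bigl(4\alpha\beta-1-\ln(4\alpha\beta)\bigr)\ge Y.$$
The expected total cost is therefore at least $k^2(1+Y-o(1))$.

**The benchmark.** On $\mathcal E$, the set of all rows costs $k^2(1+G+o(1))$, and so does the set of all columns. We claim that for large $k$ one of these two sets is $\mathrm{OPT}$.

Suppose that $\mathrm{OPT}$ omits fractions $q_1>0$ of the rows and $q_2>0$ of the columns. Adding an omitted row would save $2q_2k$ and cost at most $1+kY$. Hence $q_2\le Y/2+1/(2k)$, and the same holds for $q_1$. The opening costs of all facilities sum to $k^2(2G+o(1))$, so (2) gives
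$$\begin{aligned}\frac{c(\mathrm{OPT})}{k^2}&\ge1+2G-Y(q_1+q_2)+2q_1q_2-o(1)\\&=1+2G-\frac{Y^2}2+2\Bigl(\frac Y2-q_1\Bigr)\Bigl(\frac Y2-q_2\Bigr)-o(1)\\&\ge1+2G-\frac{Y^2}2-o(1).\end{aligned}$$
Since $G>Y^2/2$, the set of all rows is cheaper for large $k$, a contradiction. Thus $\mathrm{OPT}$ contains all rows or all columns. It contains nothing else, because opening costs are positive. This proves the claim, and so $c(F)\le k^2(1+G+o(1))$ on $\mathcal E$.

Outside $\mathcal E$ we still have $\mathrm{OPT}\ne L$, so $c(F)\le3k^2+k+1$. Hence $\mathbb E[c(F)]\le k^2(1+G+o(1))$. Letting $k\to\infty$ proves the lemma. $\square$

Lemmas 3.6 and 3.7 give the first theorem.

**Theorem 3.8.** *There is a deterministic truthful auction for metric uncapacitated facility location with frugality ratio at most $5/3$. No truthful auction, even a randomized one, has frugality ratio below $\rho_0>1.36$.*

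By fixing the predictions, we see that $\rho_0$ is also a lower bound on the robustness of every truthful learning-augmented auction.

## 4 A Learning-Augmented Auction with Perfect Consistency

We now use the predictions to choose the default set and the offers. The pruning step is unchanged.

Let $\hat z_v=(\hat o_v-N_v)^+$, and consider the following linear program in variables $\chi,\psi\ge0$:
$$\begin{aligned}\text{minimize}\quad&\sum_{v\in V}\hat z_v\chi_v+\sum_{u\in U}2m_u\psi_u\\\text{subject to}\quad&\chi_v+\chi_f+\psi_u\ge1&&\text{for each user }u\text{ with endpoints }v,f,\\&\chi_v+\chi_{v^*}\ge1&&\text{for each matched pair }\{v,v^*\}.\end{aligned}\tag{3}$$
Its matrix is the incidence matrix of a bipartite multigraph with unit columns appended, and is therefore totally unimodular. Since the objective has nonnegative coefficients, there is an optimal solution in which $\chi$ is the indicator of an admissible set $T$ and $\psi$ is the indicator of the users with no endpoint in $T$. We take $T$ as the default set.

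Fix an optimal dual solution. Let $\phi_u$ be the variable of user $u$. Let $\mu_v=\mu_{v^*}$ be the variable of the pair containing $v$, with $\mu_v=0$ if $v$ is unmatched. Dual feasibility and complementary slackness give:

- **(D1)** $0\le\phi_u\le2m_u$. Moreover, $\phi_u=0$ if both endpoints of $u$ are in $T$, and $\phi_u=2m_u$ if neither is.
- **(D2)** $\hat z_v-\phi(U_v)\ge\mu_v\ge0$, and the first inequality is tight if $v\in T$.
- **(D3)** $\mu_v=0$ if both $v$ and $v^*$ are in $T$.

The set $T$, the leaders, and the dual solution are chosen by fixed rules, without reference to $z$. Split the weight of each user as
$$m_u=g_u+h_u,\qquad h_u=\phi_u/2.$$
By (D1), both parts are nonnegative, and a user with $g_u>0$ has an endpoint in $T$.

Offering $\phi_u$ to both endpoints would give consistency $1$. However, $\phi_u$ can be as large as $2m_u$, which is too much when the true costs are small. We therefore give each facility two prices. The *capped price* $R_v$ is available only if $z_v\le\hat z_v$. It includes the full offer $\phi_u$ when the other endpoint's net bid is at least its prediction. The *uncapped price* $P_v$ is available at any bid, but only if, together with the bonus, it covers $\hat z_v$ as well as $z_v$. The state records the winners $W$ and the set $Q$ of facilities whose uncapped price suffices.

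Call a facility $v$ *high* if $z_v\ge\hat z_v$, and *low* otherwise.

> **Auction 2: PredictedOffers**
>
> 1. Prune to $(A,B)$. Compute the matching, $z$, $\hat z$, $T$, $g$, and $h$.
> 2. For a state $(W,Q)$, a user $u$, and each endpoint $v$ of $u$, with $f$ denoting the other endpoint, let
> $$\begin{aligned}x_{uv}&=g_u\mathbf 1[f\in T\setminus W]+h_u\mathbf 1[f\notin Q],\\y_{uv}&=g_u\mathbf 1[f\in T\setminus W]+h_u\max\bigl\{2\cdot\mathbf 1[f\text{ is high}],\ \mathbf 1[f\notin W]\bigr\}.\end{aligned}$$
> 3. Let $P_v=\sum_{u\in U_v}x_{uv}$ and $R_v=\sum_{u\in U_v}y_{uv}$. Set $e_v=\min\{e^1_v,e^2_v\}$, where
> $$e^1_v=\max\{z_v,\hat z_v\}-P_v,\qquad e^2_v=\begin{cases}z_v-R_v&\text{if }z_v\le\hat z_v,\\+\infty&\text{otherwise.}\end{cases}$$
> 4. With the bonuses $s$ computed from $e$, define
> $$\Gamma\bigl((W,Q),z\bigr)=\bigl(\mathrm{Win}(e),\ \{v:e^1_v\lhd_v s_v\}\bigr).$$
> 5. Run Settle from $(T,\emptyset)$. Open the first component of the result and make threshold payments.

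**Theorem 4.1.** *PredictedOffers is deterministic, truthful, $1$-consistent, and $2$-robust.*

We prove truthfulness, consistency, and robustness in that order. The three lemmas below hold for arbitrary $z,\hat z\in\mathbb R^V_{\ge0}$, which we use in Section 5. Unless stated otherwise, all quantities are evaluated at the output $(W,Q)$ of Settle.

### 4.1 Truthfulness of PredictedOffers

**Lemma 4.2.** *The map $z\mapsto W$ is a selection rule, $Q\subseteq W$, and*
$$\theta_v\le\begin{cases}P_v+s_v&\text{if }v\in Q,\\R_v+s_v&\text{if }v\in W\setminus Q.\end{cases}$$

*Proof.* Every indicator in $x_{uv}$ and $y_{uv}$ is favorable to $v$, so $P_v$ and $R_v$ are too. For fixed prices, $e^1_v$ and $e^2_v$ are nondecreasing in $z_v$. Hence $-e^1_v$, $-e_v$, and $s_v$ are favorable to $v$, and $\Gamma$ is order-preserving. By Lemmas 3.4 and 3.5, $(W,Q)$ is a fixed point and $z\mapsto W$ is a selection rule. Since $e_v\le e^1_v$, we have $Q\subseteq W$.

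Suppose a winner $v$ also wins with net bid $z'_v\ge z_v$, and mark the resulting quantities with primes. By Lemma 3.5,
$$P'_v\le P_v,\qquad R'_v\le R_v,\qquad s'_v\le s_v,\qquad\mathbf 1[v\in Q']\le\mathbf 1[v\in Q].$$
If $v\in Q'$, then $v\in Q$ and $z'_v\le P'_v+s'_v\le P_v+s_v$, as required.

Otherwise $v$ wins through its capped price, so $z'_v\le\hat z_v$ and $z'_v\le R_v+s_v$. The second inequality is the required bound when $v\notin Q$. The first suffices when $v\in Q$, because then $\hat z_v\le P_v+s_v$. $\square$

### 4.2 Consistency analysis of PredictedOffers

**Lemma 4.3.** *If $z=\hat z$, then $W=T$ and $C(z)\le M+z(I)-2m[I]$.*

*Proof.* All facilities are high. At any state with first component $T$, we therefore have $x_{uv}\le y_{uv}=\phi_u$, and so $e_v=\hat z_v-\phi(U_v)$. We check that $\mathrm{Win}(e)=T$.

Let $v\in T$. By (D2), $e_v=\mu_v\le s_v$. If $\mu_v=0$, then $v$ wins because it belongs to $T$. If $\mu_v>0$, then $v^*\notin T$ by (D3), so $v$ is a leader and wins.

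Now let $v\notin T$. It is either unmatched or has its mate in $T$. In both cases (D2) gives $s_v=\mu_v\le e_v$. Facilities outside $T$ lose all ties, so $v$ loses.

Thus the first component of the state equals $T$ throughout Settle. By Lemmas 4.2 and 3.4,
$$\theta(T)\le\sum_{v\in T}\phi(U_v)+e(I)=z(I)+\sum_{v\in T}\phi(U_v)-\sum_{v\in I}\phi(U_v).$$
A user with exactly one endpoint in $T$ cancels in the last two sums. By (D1), a user with both endpoints in $T$ contributes $0$, and a user with neither contributes $-4m_u$. Hence $\theta(T)\le z(I)-4m[I]$. Adding $M+2m[I]$ proves the lemma. $\square$

### 4.3 Robustness analysis of PredictedOffers

**Lemma 4.4.** *For all $z$ and $\hat z$, we have $C(z)\le2M+z(V)$.*

*Proof.* For each user $u$ and endpoint $v$, define a *charge* $t_{uv}$ and a *credit* $r_{uv}$ by
$$t_{uv}=\begin{cases}x_{uv}&v\in Q,\\y_{uv}&v\in W\setminus Q,\\0&v\in I,\end{cases}\qquad\qquad r_{uv}=\begin{cases}x_{uv}&v\text{ is a high loser},\\y_{uv}&v\text{ is a low loser},\\2h_u&v\text{ is a high winner},\\0&v\text{ is a low winner}.\end{cases}$$
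Below, $\sum t$ and $\sum r$ range over all such pairs $(u,v)$. By Lemmas 4.2 and 3.4,
$$\theta(W)\le e(I)+\sum t.\tag{4}$$

The net bids cover the credits. A high loser has $e_v\le e^1_v=z_v-P_v$. A low loser has $e_v\le e^2_v=z_v-R_v$. A high winner has $\sum_{u\in U_v}2h_u\le\hat z_v\le z_v$ by (D2). Summing over $V$ gives
$$e(I)+\sum r\le z(V).\tag{5}$$

We claim that every user $u$, with endpoints $v$ and $f$, satisfies
$$t_{uv}+t_{uf}+2m_u\mathbf 1[v,f\in I]\le m_u+r_{uv}+r_{uf}.\tag{6}$$

**Case one: both endpoints lose.** The left side is $2m_u$. Neither endpoint is in $W$ or $Q$, so each credit has an $h_u$-term of at least $h_u$. If $g_u>0$, one endpoint lies in $T\setminus W$, so the credit of the other also includes $g_u$. The credits thus sum to at least $m_u$.

**Case two: exactly one endpoint, say $v$, wins.** The left side is $t_{uv}$. If $v\in Q$ or $f$ is low, then $t_{uv}\le g_u+h_u=m_u$. Otherwise $v\notin Q$ and $f$ is a high loser. Then $t_{uv}\le m_u+h_u$ and $r_{uf}=x_{uf}\ge h_u$.

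**Case three: both endpoints win.** The $g_u$-terms vanish. If $v\notin Q$, then $t_{uv}=2h_u\mathbf 1[f\text{ is high}]=r_{uf}$. If $v\in Q$, then $t_{uv}=h_u\mathbf 1[f\notin Q]$. The same holds with $v$ and $f$ exchanged. Therefore
$$t_{uv}+t_{uf}\le r_{uv}+r_{uf}+h_u\mathbf 1[\text{exactly one of }v,f\text{ is in }Q],$$
and (6) follows from $h_u\le m_u$.

Summing (6) over the users gives $\sum t+2m[I]\le M+\sum r$. Together with (4) and (5), this yields
$$C(z)\le M+e(I)+\sum t+2m[I]\le2M+e(I)+\sum r\le2M+z(V).\qquad\square$$

*Proof of Theorem 4.1.* By Lemmas 4.2 and 3.3, the auction is truthful and its total cost is at most $C(z)$. If $\hat o=o$, then $z=\hat z$, and Lemmas 4.3 and 3.2 give $C(z)\le c(F)$. For arbitrary predictions, Lemmas 4.4 and 3.2 give
$$C(z)\le\bigl(M+z(A)\bigr)+\bigl(M+z(B)\bigr)\le2c(F).\qquad\square$$

## 5 An Error-Tolerant Auction

The consistency guarantee of Theorem 4.1 requires exact predictions. For positive costs and predictions, we follow [5] and measure the error by
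$$\eta=\max_{\ell\in L}\max\{\hat o_\ell/o_\ell,\ o_\ell/\hat o_\ell\}.$$
To tolerate error, we treat all bids that are close to a prediction as equal.

> **Auction 3: RoundedOffers**, with tolerance $\lambda\ge1$
>
> 1. Prune to $(A,B)$ using the submitted bids.
> 2. For $v\in V$, let $\bar b_v=\lambda\hat o_v$ if $\hat o_v/\lambda\le b_v\le\lambda\hat o_v$, and let $\bar b_v=b_v$ otherwise.
> 3. Run the selection rule of PredictedOffers with net bids $\bar z_v=(\bar b_v-N_v)^+$ and predicted net bids $\hat z_v=(\lambda\hat o_v-N_v)^+$.
> 4. Open the selected set and make threshold payments.

**Theorem 5.1.** *RoundedOffers is truthful. Its total cost is at most $(2\lambda\eta-1)\,c(F)$ if $\eta\le\lambda$, and at most $2\lambda^2c(F)$ for every $\eta$.*

*Proof.* The map $b_v\mapsto\bar b_v$ is nondecreasing and satisfies $\bar b_v\ge b_v$. By Lemmas 4.2 and 3.3, the auction is truthful and its total cost is at most $C(\bar z)$.

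Let $z$ be the unrounded net bids under truthful bidding. Suppose $\sigma\ge1$ satisfies $\bar b_v\le\sigma o_v$ for all $v\in V$. Then Lemma 3.2 gives, for every $J\subseteq V$,
$$\bar z(J)\le z(J)+(\sigma-1)\,o(V)\le z(J)+2(\sigma-1)\,c(F).\tag{7}$$

If $\eta\le\lambda$, every bid is rounded. Then $\bar z=\hat z$, and we may take $\sigma=\lambda\eta$. Lemma 4.3, inequality (7), and Lemma 3.2 give
$$C(\bar z)\le M+\bar z(I)-2m[I]\le c(F)+2(\lambda\eta-1)\,c(F).$$

For arbitrary $\eta$ we may take $\sigma=\lambda^2$. Lemma 4.4, inequality (7), and Lemma 3.2 give
$$C(\bar z)\le2M+\bar z(V)\le2c(F)+2(\lambda^2-1)\,c(F).\qquad\square$$

The two bounds tend to $1$ and $2$ as $\lambda\to1$, so this auction is intended for small tolerances. For large tolerances PairedOffers is preferable. The error-dependent bounds of [5] exceed $2$ for all parameter values, so the ratio $5/3$ improves on them throughout their range.

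## 6 Conclusion and Open Problems

We showed that VCG is not the most frugal truthful auction for facility location, and that perfect consistency can be achieved with robustness $2$. Both results rest on pruning to two disjoint solutions, which turns the benchmark into the family of linear lower bounds in Lemma 3.2.

Several gaps remain. The optimal frugality ratio lies between $1.36$ and $5/3$, and the optimal robustness of a $1$-consistent auction lies between $1.36$ and $2$. We do not know whether these two quantities differ, that is, whether perfect consistency has any price at all. It is also open whether the guarantee can degrade continuously from $1$ as the error grows, without a tolerance parameter and with robustness $2$.

## A Computational Complexity

The pruning step is NP-hard, since applying it to an instance in which every facility is duplicated solves the original facility location problem. It can be written as one integer program, consisting of two copies of the standard formulation and constraints that open each facility in at most one copy.

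Given $(A,B)$, the winners are computed in polynomial time. This requires a greedy matching, the linear program (3) when predictions are used, and $4|V|+2$ evaluations of $\Gamma$. By monotonicity, each threshold payment can be found to any desired precision by binary search on the winner's bid.
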